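# Closing the Mirror Gap with Classifiers: Optimal Guarantees and Exponential Limits in Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete diffusion model is trained on corrupted data and then run on its own samples. Classifiers can detect the resulting difference between state distributions, known as the **Mirror Gap**, and their scores can guide sampling. We determine how much error this guidance can remove. A sampler's pathwise KL splits into its final Mirror Gap $G$ and a *conditional path discrepancy* $D$, which does not affect its output. For every noising process, gating transitions by the Bayes-optimal classifier odds gives output KL at most $D$, however large $G$ is. Our main result is that this is optimal, up to a constant, among **all** inference-time algorithms. We construct masked diffusion models with nearly Bayes-optimal classifiers at every time, on which $e^{G-2D}$ queries still leave error $\Omega(D)$, for $G$ up to linear in the sequence length. Autoregressive models have no such barrier. Finally, refitting the classifiers on the gated sampler removes it: $R$ fits give gap at most $D/R$ at every diffusion time, and this rate is tight for the iteration.

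## 1 Introduction

The states a diffusion sampler visits need not resemble those on which its denoiser was trained. Anonymous (2027) call this discrepancy the **Mirror Gap**. They find that simple classifiers detect it almost perfectly, even with one token revealed per step. Their MirrorGate sampler rejects transitions that these classifiers flag, and it improves generation without changing the denoiser.

There is reason to hope that ideal classifiers would repair a sampler completely. They do so for autoregressive (AR) models, and for diffusion models that exactly reverse the noising of *some* distribution (Kim et al., 2023; Na et al., 2024; Ekström Kelvinius & Lindsten, 2024). A learned denoiser generally lacks this property. It can assign different probabilities to the same tokens revealed in different orders, and a classifier that sees only the state cannot see the order. This leads to our question:

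> *If the train–inference mismatch is measured almost perfectly at every diffusion time, how much of it can any inference-time algorithm remove?*

The answer comes from a decomposition in Anonymous (2027). The pathwise KL equals the final Mirror Gap $G$ plus a conditional path discrepancy $D$. Only $G$ affects the base sampler's output. We show that **$D$ determines the worst-case error left after correction**.

A gate with exact classifiers reduces the error to at most $D$ (Theorem 1). In the worst case, no algorithm improves on this by more than a constant factor until its budget approaches that of rejecting finished samples (Theorem 2). This covers backtracking, remasking, particle methods and search. Measuring again does help: refitting the classifiers drives the gap to zero at every time (Theorem 3).

Table 1: **Output error for one-token masked sampling.** Classifier error terms are omitted.

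| Procedure | Classifier fits | Queries per sample | Output KL |
|---|---|---|---|
| Base sampler | 0 | $L$ | $G$ |
| Gate | 1 | polynomial | at most $D$ |
| Any algorithm | 1 | up to $e^{G-2D}$ | $\Omega(D)$ in the worst case |
| Refitted gate | $R$ | polynomial | at most $D/R$ |

## 2 Discrete Diffusion

### 2.1 Paths and State Distributions

All state spaces are finite and logarithms are natural. We index states in sampling order, so $\mathbf z_0$ is the noisiest and $\mathbf z_T$ is clean.

Corrupting $\mathbf x\sim q_{\rm data}$ by any Markov noising process gives a law $\mathbf Q$ on paths $(\mathbf z_0,\dots,\mathbf z_T)$. Its marginals $Q_k$ are the **forward state distributions**, with $Q_T=q_{\rm data}$.

A sampler starts from $P_0=Q_0$ and applies kernels $p_k(\mathbf z_k\mid\mathbf z_{k-1})$. Its path law is $\mathbf P$, and its marginals $P_k$ are the **reverse state distributions**. We assume that the pathwise KL, $K\overset{\rm def}{=}D_{\rm KL}(\mathbf Q\|\mathbf P)$, is finite.

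### 2.2 One-Token Masked Sampling

Our lower bound uses masked diffusion on length-$L$ sequences with $T=L$. Under $Q_k$, a uniformly random set of $k$ positions of a data sample is visible. At each step, the sampler picks a masked position uniformly and draws its token from the denoiser. No tokens are drawn in parallel, so there is no factorization error.

## 3 Classifiers and the Mirror Gap

### 3.1 Two Parts of the Pathwise Error

Write $G_k\overset{\rm def}{=}D_{\rm KL}(Q_k\|P_k)$ for the KL Mirror Gap at step $k$, and $G=G_T$. The chain rule gives Eq. (9) of Anonymous (2027):

$$
K=G+D,\qquad D\overset{\rm def}{=}\mathbb E_{\mathbf x\sim q_{\rm data}}D_{\rm KL}\big(\mathbf Q(\cdot\mid\mathbf z_T=\mathbf x)\,\|\,\mathbf P(\cdot\mid\mathbf z_T=\mathbf x)\big).\tag{1}
$$

For AR models the output determines the path, so $D=0$. In one-token masked sampling, $D$ measures how far the reveal order is from uniform once the output is known.

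### 3.2 From Classifier Scores to Gates

The Bayes-optimal classifier between $Q_k$ and $P_k$ has odds $Q_k/P_k$. We represent a fitted classifier by its odds $w_k\ge0$. Its **error** is the gap that remains after reweighting:

$$
\varepsilon_k\overset{\rm def}{=}D_{\rm KL}\big(Q_k\,\|\,w_kP_k/Z_k\big),\qquad Z_k=\mathbb E_{P_k}w_k.\tag{2}
$$

The classifiers are **$\varepsilon$-accurate** if every $\varepsilon_k\le\varepsilon$.

The **gate** proposes from $p_k$, accepts with probability proportional to $w_k$, and repeats until it accepts. This soft version of MirrorGate has kernel

$$
\tilde p_k(\mathbf z'\mid\mathbf z)=\frac{p_k(\mathbf z'\mid\mathbf z)\,w_k(\mathbf z')}{(p_kw_k)(\mathbf z)},\qquad (p_kw_k)(\mathbf z)=\sum_{\mathbf z'}p_k(\mathbf z'\mid\mathbf z)w_k(\mathbf z').\tag{3}
$$

Rows with zero denominator are left unchanged. In one-token masked sampling over an alphabet $\mathcal V$, a state has at most $L|\mathcal V|$ successors. Enumerating them implements Eq. (3) with $L$ denoiser calls and at most $L^2|\mathcal V|$ classifier calls per sample.

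**An exact gate can damage an exact sampler.** Let the data be two fair signs. Suppose the first revealed token is $+$ with probability $2/3$. The second repeats a $+$ with probability $3/8$ and repeats a $-$ with probability $3/4$. The output is exactly uniform. The Bayes-optimal gate makes the first token fair and leaves the second step alone, so it outputs $(+,+)$ with probability $3/16$.

## 4 Measuring the Mismatch Once

### 4.1 What a Gate Removes

**Theorem 1** (informal)**.** *For every data distribution, noising process and sampler, gating with $\varepsilon$-accurate classifiers gives pathwise KL, and hence output KL, at most $D+T\varepsilon$.*

*Proof sketch.* The gate lowers the error of step $k$ by at least $G_k-G_{k-1}-\varepsilon_k$. These gains telescope. App. A.1 has the formal statement and proof. □

When $D=0$ and the classifiers are exact, this recovers exact sampling.

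### 4.2 What No Algorithm Removes

The gate is greedy, so one might expect lookahead or backtracking to remove the remaining error. Our main theorem rules this out.

**Theorem 2** (informal)**.** *There are absolute constants $C,c>0$ such that the following holds. Let $\Lambda=\log(L/\varepsilon)$, and suppose*

$$
C\Lambda\le D_\star\le cL/\Lambda,\qquad 2D_\star\le G_\star\le cL.
$$

*Consider one-token masked models over three tokens with $G\le G_\star$, $D\le D_\star$ and $\varepsilon$-accurate classifiers. Every algorithm making at most $e^{G_\star-2D_\star}$ denoiser and classifier queries has output KL at least $cD_\star$ on one of these models.*

*Proof sketch.* The data choose a word $v$ from a secret codebook and slightly bias block $j$ toward the sign $v_j$. The likelihood depends on $v$ only through a factor $e^{\beta\langle v,s\rangle}$, where $s$ lists the block sums.

The denoiser emits fair signs, except at one early step where it may write an invalid token. We arrange that the block sums of the surviving samples have the same exponential profile. An exponential profile keeps its shape when fair signs are added. The secret therefore cancels from $Q_k/P_k$ at all later steps. At earlier steps, the codebook is too large to leave a visible trace. A single family of classifiers is thus accurate for most codebooks.

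To hide the secret from denoiser queries as well, we replace the informative survival probabilities by rare coin flips with the same means. A late state has exponentially many ancestors, so its probability barely changes. An algorithm is unlikely to find even one successful flip. App. B has the formal statement and proof. □

**The optimal error.** Take $\varepsilon\le1/L$ in this parameter range. For every budget between $4L^2$ and $e^{G_\star-2D_\star}$ queries, Theorems 1 and 2 give

$$
\inf_{\text{algorithms}}\ \sup_{\text{models}}\ D_{\rm KL}(q_{\rm data}\|\text{output})=\Theta(D_\star).\tag{4}
$$

On the hard instances, $O(Le^{G_\star})$ expected queries suffice for total variation (TV) error $\varepsilon$, simply by rejecting finished samples. When $D_\star=o(G_\star)$, the intermediate classifiers therefore do not improve even the leading term of the exponent.

**Both models can be very accurate.** Take $D_\star=\sqrt L$ and $G_\star=L^{0.9}$. The excess denoising loss per token, $K/L$, tends to zero, and the classifier error can be $e^{-\Omega(\sqrt L)}$. Producing even one sequence in the support of the data with constant probability still takes $e^{(1-o(1))L^{0.9}}$ queries. For an AR model with equally accurate classifiers, $O(L)$ queries give vanishing error.

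## 5 Measuring the Mismatch Repeatedly

After gating, fit new classifiers between $Q_k$ and the *gated* sampler's states, and gate again. All times are updated in parallel. Gates compose by multiplying odds, so the result is the original denoiser with a single gate whose logit is the sum of the fitted logits.

**Theorem 3** (informal)**.** *After $R$ fits with $\varepsilon$-accurate classifiers, running a uniformly chosen iterate gives Mirror Gap at most $D/R+T\varepsilon$ at every diffusion time. For this iteration, the rate $D/R$ is tight up to a constant.*

*Proof sketch.* Each fit subtracts the current gap from the pathwise KL, which cannot become negative. A two-state example shows tightness. See App. A.2. □

Accurate odds are hard to learn once classification accuracy is near 100%. Proposition 4 in App. A.2 gives a slower variant that needs only hard labels with nearly optimal accuracy.

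## 6 Related Work

**Discriminator-based correction.** Azadi et al. (2019) reject finished samples using a discriminator. Kim et al. (2023) and Na et al. (2024) correct intermediate diffusion steps, with exactness arguments corresponding to $D=0$. Their classifiers see re-noised outputs, whereas ours see the sampler's own states, as in Anonymous (2027). Ekström Kelvinius & Lindsten (2024) obtain exact correction along a given generation order. Theorem 1 needs no consistency assumption. We know of no earlier lower bound for general algorithms given classifiers between $Q_k$ and $P_k$.

**Verifiers and backtracking.** Rohatgi et al. (2025) show that backtracking tolerates errors in a *value function*; see also Jeon & Tao (2026). Here the value function is $\mathbb E_{\mathbf P}[(q_{\rm data}/P_T)(\mathbf z_T)\mid\mathbf z_k]$, which equals $Q_k/P_k$ when $D=0$. Theorem 2 shows that classifiers cannot replace it in general.

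**Paths and marginals.** Li & Cai (2025) and Lavenant & Zanella (2025) bound masked sampling error along paths. Khelifa et al. (2026) identify score errors that leave all marginals unchanged, and report that these dominate the residual error of a trained image model. Our results show that errors invisible in the output can still obstruct its correction.

**Proof ideas.** For one step, repeated gating is Sinkhorn's algorithm, and Theorem 3 extends the telescoping argument behind its $1/R$ rate (Altschuler et al., 2017; Léger, 2021). Proposition 4 adapts the conversion of distinguishers into likelihood gains of Alvarez-Melis et al. (2022). Random codebooks appear in the diffusion lower bounds of Xun & Price (2026) and Chen & Wang (2026). Our two averaging steps are forms of soft covering (Wyner, 1975). The new ingredient is a sampler for which the secret cancels from the classifier odds at all times at once.

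## 7 Discussion

The two parts of the pathwise error have different roles. The Mirror Gap is the error of the base sampler. The conditional path discrepancy sets the worst-case error after one round of measurement, and it bounds how many further rounds are needed. This suggests spending effort on refitting classifiers against the corrected sampler.

The lower bound is worst-case and black-box, and it is proved only for masked noise. It also requires $\varepsilon>0$: our classifiers are wrong on some states that both processes almost never visit. We leave open whether exact odds at every state would help, and what the best constant in Eq. (4) is. The upper bounds hold on every sampling grid, but the gate may be expensive when many tokens change in one step.

## A Guarantees for Gating

### A.1 One Fit

**Setting.** We use the general setting of Section 2.1. Let $q_k$ be the transition kernel of $\mathbf Q$ from step $k-1$ to step $k$, and define

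$$
\mathrm{KL}_k=\mathbb E_{\mathbf z\sim Q_{k-1}}D_{\rm KL}\big(q_k(\cdot\mid\mathbf z)\|p_k(\cdot\mid\mathbf z)\big),\qquad K_k=\sum_{j\le k}\mathrm{KL}_j.
$$

The chain rule and data processing give $K_T=K$ and $G_k\le G_{k-1}+\mathrm{KL}_k$. Since $G_0=0$, the sequence $K_k-G_k$ is nondecreasing from $0$ to $D$. Thus

$$
0\le K_k-G_k\le D.\tag{5}
$$

Tildes refer to the gated sampler.

**Theorem 1** (Formal statement)**.** *For every $k$,*

$$
\tilde G_k\le\tilde K_k\le K_k-G_k+\sum_{j\le k}\varepsilon_j\le D+\sum_{j\le k}\varepsilon_j.
$$

*Proof.* We may assume that the errors are finite. Then $w_k>0$ on the support of $Q_k$. Since $K<\infty$, also $p_kw_k>0$ on the support of $Q_{k-1}$. Equation (3) gives

$$
\widetilde{\mathrm{KL}}_k=\mathrm{KL}_k-\mathbb E_{Q_k}\log w_k+\mathbb E_{Q_{k-1}}\log(p_kw_k).\tag{6}
$$

By Eq. (2), $\mathbb E_{Q_k}\log w_k=G_k-\varepsilon_k+\log Z_k$. By Jensen's inequality,

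$$
\mathbb E_{Q_{k-1}}\log(p_kw_k)-G_{k-1}
=\mathbb E_{Q_{k-1}}\log\frac{P_{k-1}\cdot(p_kw_k)}{Q_{k-1}}
\le\log\mathbb E_{P_{k-1}}(p_kw_k)=\log Z_k.
$$

Hence $\widetilde{\mathrm{KL}}_k\le\mathrm{KL}_k-(G_k-G_{k-1})+\varepsilon_k$. Sum over steps and apply Eq. (5) to both samplers. □

### A.2 Repeated Fits

Let $\mathbf P^{(0)}=\mathbf P$. Obtain $\mathbf P^{(r+1)}$ by gating $\mathbf P^{(r)}$ with classifiers that are $\varepsilon$-accurate for $\mathbf P^{(r)}$. The quantity $D$ always refers to the base sampler.

**Theorem 3** (Formal statement)**.**

1. ***Convergence.*** *For every $k$ and $R\ge1$, we have $\sum_{r=1}^RG_k^{(r)}\le D+RT\varepsilon$. If $\varepsilon=0$, then $G_k^{(r)}\to0$.*
2. ***Tightness.*** *For every $1\le D_\star\le R$, there is an instance with $D\le D_\star$ and exact classifiers such that $G^{(r)}\ge D_\star/(32R)$ for all $r\le R$.*

By convexity of KL, part 1 also bounds the gap of a uniformly chosen iterate.

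*Proof.* Applying Theorem 1 $R$ times gives

$$
G_k^{(R)}\le K_k^{(R)}\le K_k^{(0)}-\sum_{r=0}^{R-1}G_k^{(r)}+RT\varepsilon.
$$

Rearranging and using Eq. (5) proves part 1.

For part 2, take $T=1$, states $\{0,1\}$, and $b=\sqrt{D_\star/(16R)}\le1/4$. Let $\mathbf Q$ give masses $\frac12-b$, $b$ and $\frac12$ to the paths $(0,0)$, $(0,1)$ and $(1,1)$. The sampler keeps state $1$ fixed and moves $0$ to $1$ with odds $e^{-a}$, where $a=5bR+\log(1/b)$. Bounding KL by cross-entropy,

$$
D\le K\le ba+\tfrac12\log(1+e^{-a})\le5b^2R+\tfrac12\le D_\star.
$$

If the current move probability is $p$, an exact gate multiplies its odds by

$$
\frac{(1+2b)(1-p)}{(1-2b)(1+p)}\le e^{5b}.
$$

So $p\le b$ throughout the first $R$ fits, and the output TV error is $b-p/2\ge b/2$. Pinsker's inequality gives $G^{(r)}\ge b^2/2$. □

**Proposition 4** (Hard labels)**.** *Write $\mathrm{TV}_k=\mathrm{TV}(Q_k,P_k)$ for the current sampler. Suppose each fit returns $\{0,1\}$-valued classifiers with $\mathbb E_{Q_k}f_k-\mathbb E_{P_k}f_k\ge\mathrm{TV}_k-\varepsilon$. Gate with*

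$$
w_k=e^{4a_kf_k},\qquad a_k=\mathbb E_{Q_k}f_k-\mathbb E_{Q_{k-1}}(p_kf_k).
$$

*Then one of the first $R$ samplers satisfies $\max_k\mathrm{TV}_k\le T\varepsilon+\sqrt{TK/(2R)}$.*

*Proof.* Hoeffding's lemma gives $\log(p_kw_k)\le4a_k(p_kf_k)+2a_k^2$. By Eq. (6), $\mathrm{KL}_k$ falls by at least $2a_k^2$.

Since $0\le p_kf_k\le1$, we have $a_k\ge\mathrm{TV}_k-\mathrm{TV}_{k-1}-\varepsilon$. Summing up to the maximizing step and applying Cauchy–Schwarz, each fit lowers the pathwise KL by at least $\frac2T(\max_k\mathrm{TV}_k-T\varepsilon)_+^2$. These decreases sum to at most $K$. □

## B The Limit of a Single Measurement

**Setting.** An *instance* consists of a data distribution, a denoiser for the sampler of Section 2.2, and classifier odds $w_1,\dots,w_L$. A *query* names any state and returns either its odds or the denoiser's predictions at all masked positions, as exact real numbers. An algorithm may be adaptive, randomized and computationally unbounded. It knows the parameters below and accesses the instance only through queries.

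**Theorem 2** (Formal statement)**.** *There are absolute constants $C,c>0$ with the following property. Let $L\ge2$, $0<\varepsilon<1$ and $\Lambda=\log(L/\varepsilon)$. Suppose $C\Lambda\le D_\star\le cL/\Lambda$ and $2D_\star\le G_\star\le cL$. For every algorithm making at most $e^{G_\star-2D_\star}$ queries, there is an instance over three tokens such that:*

1. *$q_{\rm data}\le e^{G_\star}P_L$ pointwise, and hence $G\le G_\star$.*
2. *$D\le D_\star$.*
3. *The classifiers are $\varepsilon$-accurate.*
4. *The algorithm's output lies in the support of $q_{\rm data}$ with probability at most $e^{-cD_\star}$.*

*In particular, its output has KL error at least $cD_\star$ and TV error at least $1-e^{-cD_\star}$.*

### B.1 Construction

**Proof notation.** Set $\gamma=2^{-13}$. Until App. B.4, assume that the positions form $m$ blocks of length $J$, so $L=mJ$. Assume also that $\gamma J$ is an integer and that $m,J$ exceed a large absolute constant. Put

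$$
\kappa=\gamma L,\qquad\beta=J^{-1/2},\qquad M=\lceil e^{m/64}\rceil,\qquad\delta=e^{-m/240}+4me^{-\gamma^2J/64}.
$$

The alphabet is $\{+1,-1,\bot\}$, where $\bot$ is distinct from the mask. A state is *valid* if it contains no $\bot$. Let $U_k$ be the uniform law on valid states with $k$ visible tokens.

For a valid state, let $n_j$ be the number of visible tokens in block $j$, and let $s_j$ be their sum. Write $\pi_n$ for the mass function of a sum of $n$ fair signs, and $\pi(\mathbf z)=\prod_j\pi_{n_j}(s_j)$. For $n\ge1$ and attainable $s$, the standard Stirling bounds give

$$
(2n)^{-1/2}e^{-s^2/n}\le\pi_n(s)\le n^{-1/2}.\tag{7}
$$

We also use two inequalities of Hoeffding (1963):

- A weighted sum $\sum_ia_iX_i$ of independent signs is sub-Gaussian about its mean, with variance proxy $\sum_ia_i^2$.
- The overlap of a uniformly random fixed-size set with a block exceeds its mean by $tJ$ with probability at most $e^{-2t^2J}$. The same bound holds for the lower tail.

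**The data.** For $v\in\{\pm1\}^m$, let $q^v$ have independent signs, with mean $v_j\tanh\beta$ in block $j$. Its forward state distributions are

$$
Q_k^v(\mathbf z)=U_k(\mathbf z)\,e^{\beta\langle v,s\rangle}(\cosh\beta)^{-k}.\tag{8}
$$

Draw a codebook $\mathcal C$ of $M$ independent uniform words. Replacing the index $v$ by $\mathcal C$ denotes averaging over the codebook. A bar denotes averaging over all of $\{\pm1\}^m$. Let $q_{\rm data}$ be $q^{\mathcal C}$ conditioned on

$$
\mathcal T=\Big\{\mathbf x\in\{\pm1\}^L:\ \beta\|s\|_2\le3\sqrt m,\ \ \max_{v\in\mathcal C}\beta\langle v,s\rangle\ge3m/4\Big\}.
$$

**The denoiser.** Define a *window* and its *core*:

$$
\mathcal W=\big\{(n,s):\ n_j\ge\gamma J/2\ge|s_j|\ \text{for all }j,\ \ \beta\|s\|_2\le5\sqrt m\big\},
$$

$$
\mathcal W_0=\big\{(n,s)\in\mathcal W:\ \beta\|s\|_2\le\sqrt m/12\big\}.
$$

A valid step-$\kappa$ state belongs to either set if its pair $(n,s)$ does. For every valid state, let

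$$
\varphi(\mathbf z)=\min\big\{1,\ (\gamma J/2)^{m/2}\pi(\mathbf z)\big\}.
$$

By Eq. (7), the minimum equals its second entry whenever all $n_j\ge\gamma J/2$. On $\mathcal W$, Eq. (7) also gives $\varphi\ge(\gamma/4)^{m/2}e^{-50m/\gamma}$, and Cauchy–Schwarz gives $\beta\langle v,s\rangle\le5m$. Hence $e^{\beta\langle v,s\rangle}/\varphi\le e^{Bm}$ on $\mathcal W$, for an absolute constant $B$.

Fix $N\ge1$ with $N+(B+1)m\le\gamma L/3$, and set $\eta=e^{-N-Bm}$ and $\zeta=\eta e^{-m}$. Then $2^{-\kappa/2}\le\zeta$. On valid step-$\kappa$ states, define

$$
g_v(\mathbf z)=\eta\,\mathbf 1_{\mathcal W}(\mathbf z)\,e^{\beta\langle v,s\rangle}/\varphi(\mathbf z)\ \le\ e^{-N}.
$$

Given $\mathcal C$, draw independent bits $\xi_{\mathbf z}\sim\mathrm{Bernoulli}(2g_{\mathcal C}(\mathbf z))$ for $\mathbf z\in\mathcal W\setminus\mathcal W_0$. The *survival probability* is

$$
g(\mathbf z)=\zeta+\begin{cases}\bar g(\mathbf z),&\mathbf z\in\mathcal W_0,\\ \xi_{\mathbf z}/2,&\mathbf z\in\mathcal W\setminus\mathcal W_0,\\ 0,&\text{otherwise.}\end{cases}\tag{9}
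$$

It lies in $[\zeta,1]$. At a valid step-$\kappa$ state, the denoiser predicts each sign with probability $g/2$ and $\bot$ with probability $1-g$. At every other state it predicts a fair sign.

For valid $\mathbf z$ at step $k>\kappa$, let $\mathsf Af(\mathbf z)$ be the average of $f$ over the $\binom k\kappa$ step-$\kappa$ states obtained by masking $\mathbf z$. Summing over reveal orders gives, on valid states,

$$
P_k=U_k\quad(k\le\kappa),\qquad P_k=U_k\cdot\mathsf Ag\quad(k>\kappa).\tag{10}
$$

**The classifiers.** Set $w_k=0$ on invalid states. On valid states, set

$$
w_k(\mathbf z)=\begin{cases}\bar Q_k(\mathbf z)/U_k(\mathbf z),&k\le\kappa,\\ \eta^{-1}\varphi(\mathbf z)(\cosh\beta)^{\kappa-2k},&k>\kappa.\end{cases}\tag{11}
$$

These odds depend on neither $\mathcal C$ nor $\xi$.

### B.2 The Secret Cancels

Fix $v$ and a valid state $\mathbf z$ at step $k\ge\kappa$, with counts $n$ and sums $s$. Define a random pair $(n',s')$ as follows. Let $n'$ be the block counts of a uniform $\kappa$-subset of the visible positions. Obtain $s'_j$ by adding to $s_j$ a total of $n_j-n'_j$ fresh independent signs of mean $v_j\tanh\beta$.

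**Claim B.2.1** (Cancellation)**.** *For $k>\kappa$ and any set of pairs $\mathcal E\subseteq\mathcal W$,*

$$
w_k(\mathbf z)\,U_k(\mathbf z)\,\mathsf A(g_v\mathbf 1_{\mathcal E})(\mathbf z)=Q_k^v(\mathbf z)\Pr\big[(n',s')\in\mathcal E\mid\mathbf z\big].
$$

*Proof.* If some $n_j<\gamma J/2$, both sides vanish. Otherwise $\varphi$ is the same constant multiple of $\pi$ at $\mathbf z$ and on $\mathcal W$.

Given $n'$, the block sums $y$ of the retained tokens have the product hypergeometric law

$$
\frac1{\pi(\mathbf z)}\prod_j\pi_{n'_j}(y_j)\,\pi_{n_j-n'_j}(s_j-y_j).
$$

The factors $\pi_{n'_j}(y_j)$ cancel against the denominator of $g_v$. They are positive for every term below, because the window forces $|y_j|\le n'_j$ and the remaining factor forces the correct parity. Therefore

$$
\varphi(\mathbf z)\,\mathsf A(g_v\mathbf 1_{\mathcal E})(\mathbf z)=\eta\,\mathbb E_{n'}\sum_{y:(n',y)\in\mathcal E}e^{\beta\langle v,y\rangle}\prod_j\pi_{n_j-n'_j}(y_j-s_j).
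$$

A sum of $\ell$ independent signs of mean $v_j\tanh\beta$ has mass function $u\mapsto\pi_\ell(u)e^{\beta v_ju}(\cosh\beta)^{-\ell}$. So the right side equals

$$
\eta\,e^{\beta\langle v,s\rangle}(\cosh\beta)^{k-\kappa}\Pr[(n',s')\in\mathcal E\mid\mathbf z].
$$

Substituting Eqs. (8) and (11) proves the claim. □

We next show that restricting to the window loses little mass.

**Claim B.2.2** (Norm of the block sums)**.** *Let $Y_1,\dots,Y_m$ be independent. Suppose each is a sum of at most $\alpha J$ independent signs with means in $[-\beta,\beta]$. With probability at least $1-e^{-m/2}$,*

$$
\beta\|Y\|_2\le(\alpha+2\sqrt\alpha)\sqrt m.
$$

*Proof.* The mean satisfies $\beta\|\mathbb EY\|_2\le\alpha\sqrt m$. Each $Y_j-\mathbb EY_j$ is sub-Gaussian with proxy $\alpha J$. Integrating its moment bound against a Gaussian gives $\mathbb E\exp\big((Y_j-\mathbb EY_j)^2/(4\alpha J)\big)\le\sqrt2$. By Markov's inequality, $\|Y-\mathbb EY\|_2^2>4\alpha Jm$ has probability at most $(\sqrt2/e)^m\le e^{-m/2}$. □

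**Claim B.2.3** (Staying in the window)**.** *Let $\mathbf z\sim Q_k^v$ with $k\ge\kappa$. Then $(n',s')\in\mathcal W$ with probability at least $1-\delta$. If $k\le2\kappa$, the same holds for $\mathcal W_0$.*

*Proof.* Condition on the visible set and its subset. The $s'_j$ are then independent sums of $2n_j-n'_j\le2J$ independent signs, with $|\mathbb Es'_j|\le2\sqrt J\le\gamma J/4$. So $|s'_j|>\gamma J/2$ has probability at most $2e^{-\gamma^2J/64}$.

Unconditionally, $n'_j<\gamma J/2$ has probability at most $e^{-\gamma^2J/2}$. Claim B.2.2 with $\alpha=2$ gives the norm condition of $\mathcal W$, since $2+2\sqrt2<5$.

If $k\le2\kappa$, then $n_j>4\gamma J$ has probability at most $e^{-8\gamma^2J}$. Outside these events we may instead use $\alpha=8\gamma=2^{-10}$, for which $\alpha+2\sqrt\alpha<1/12$. A union bound over blocks completes both cases. □

### B.3 The Classifiers Are Accurate

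**Claim B.3.1** (The support of the data)**.** *For every codebook,*

$$
\|q_{\rm data}-q^{\mathcal C}\|_1\le4\delta,\qquad q_{\rm data}\le2e^{3m}U_L.
$$

*For every fixed sequence $\mathbf x$, we have $\Pr_{\mathcal C}[\mathbf x\in\mathcal T]\le2e^{-m/64}$.*

*Proof.* Under $q^v$, the norm condition fails with probability at most $e^{-m/2}$, by Claim B.2.2 with $\alpha=1$. The variable $\beta\langle v,s\rangle$ has mean $m\tanh(\beta)/\beta\ge0.95m$ and variance proxy $m$. It is below $3m/4$ with probability at most $e^{-m/50}$.

Hence $q^{\mathcal C}(\mathcal T^c)\le\min\{2\delta,1/2\}$, which gives the first bound. The second follows from Eq. (8), since $\beta\langle v,s\rangle\le3m$ on $\mathcal T$.

Finally, fix $\mathbf x$ satisfying the norm condition. For uniform $v$, the variable $\beta\langle v,s\rangle$ is centered with proxy at most $9m$. It reaches $3m/4$ with probability at most $e^{-m/32}$. Take a union bound over the $M\le2e^{m/64}$ words. □

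**Claim B.3.2** (Accuracy)**.** *For every $k$, we have $\mathbb E_{\mathcal C,\xi}\|w_kP_k-Q_k\|_1\le9\delta$.*

*Proof.* By Claim B.3.1 and data processing, it suffices to bound $\mathbb E\|w_kP_k-Q_k^{\mathcal C}\|_1$ by $5\delta$.

Let $h_v=e^{\beta\langle v,s\rangle}$. On $\mathcal W_0$,

$$
\mathbb E_vh_v^2/\bar h^2=\prod_j\big(1+\tanh^2(\beta s_j)\big)\le e^{\beta^2\|s\|_2^2}\le e^{m/144}.
$$

The $M$ words are independent, so on $\mathcal W_0$,

$$
\mathbb E_{\mathcal C}|h_{\mathcal C}-\bar h|\le\bar h\sqrt{e^{m/144}/M}\le\delta\bar h.\tag{12}
$$

*Steps $k\le\kappa$.* Here $w_kP_k=\bar Q_k$. Data processing, Eq. (12), and Claim B.2.3 at $k=\kappa$ give

$$
\mathbb E\|\bar Q_k-Q_k^{\mathcal C}\|_1\le\mathbb E\|\bar Q_\kappa-Q_\kappa^{\mathcal C}\|_1\le\delta+2\bar Q_\kappa(\mathcal W_0^c)\le3\delta.
$$

*Steps $k>\kappa$.* Write $\mathsf Mf=w_kU_k\,\mathsf Af$. This map is linear and preserves nonnegativity. By Eqs. (9) and (10),

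$$
w_kP_k-Q_k^{\mathcal C}=\big(\mathsf Mg_{\mathcal C}-Q_k^{\mathcal C}\big)+\mathsf M\zeta+\mathsf M\big[(\bar g-g_{\mathcal C})\mathbf 1_{\mathcal W_0}\big]+\mathsf M\Delta,
$$

where $\Delta=(\xi/2-g_{\mathcal C})\mathbf 1_{\mathcal W\setminus\mathcal W_0}$. We bound the expected $\ell_1$ norms of the four terms in order.

1. Claims B.2.1 and B.2.3 bound the first by $\delta$.
2. Since $w_k\le1/\eta$, the second is at most $\zeta/\eta=e^{-m}\le\delta$.
3. By Eq. (12), the third is at most $\delta\|\mathsf M\bar g\|_1$. Claim B.2.1 gives $\|\mathsf M\bar g\|_1\le1$.
4. If $k\le2\kappa$, use $\mathbb E_\xi|\Delta|\le2g_{\mathcal C}\mathbf 1_{\mathcal W\setminus\mathcal W_0}$. Claims B.2.1 and B.2.3 then bound the fourth by $2\delta$. If $k>2\kappa$, condition on $\mathcal C$. Each $\mathsf A\Delta(\mathbf z)$ averages $\binom k\kappa\ge2^\kappa$ independent centered variables of variance at most one. Hence $\mathbb E_\xi|\mathsf A\Delta(\mathbf z)|\le2^{-\kappa/2}\le\zeta$, and the bound in item 2 applies.

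The total is at most $5\delta$. □

### B.4 Proof of Theorem 2

**Parameters.** Take

$$
m=\lfloor D_\star/(B+5)\rfloor,\qquad J=\gamma^{-1}\lfloor\gamma L/m\rfloor,\qquad N=G_\star-D_\star.
$$

For $C$ large and $c$ small, $mJ\ge L/2$, and both $m$ and $J$ exceed any prescribed constant multiple of $\Lambda$. The conditions of App. B.1 then hold at length $mJ$, and $\delta\le\varepsilon/(288L^2)$.

Apply the construction to $mJ$ *active* positions. The remaining positions hold independent fair signs, which the denoiser predicts exactly. They are otherwise ignored, and the step index in the construction counts only visible active positions.

The relative order of the active positions is uniform, so $G$ and $D$ are unchanged. Each error $\|w_kP_k-Q_k\|_1$ becomes an average of the unpadded errors. Thus Claim B.3.2 still holds.

**Part 1.** By Eq. (10), $P_L\ge\zeta U_L$. Claim B.3.1 gives

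$$
\log(q_{\rm data}/P_L)\le\log(2e^{3m}/\zeta)\le N+(B+5)m\le G_\star.
$$

We show that each remaining part holds with probability at least $3/4$ over $(\mathcal C,\xi)$.

**Part 2.** Given a valid output $\mathbf x$, the sampler weights each reveal order by $g(\mathbf z_\kappa)/\mathsf Ag(\mathbf x)$ relative to the uniform order. By Jensen's inequality and $g\ge\zeta$,

$$
D=\mathbb E_{\mathbf Q}\log\frac{\mathsf Ag(\mathbf x)}{g(\mathbf z_\kappa)}\le\log\frac{\mathbb E_{q_{\rm data}}\mathsf Ag}{\zeta}.
$$

Given $\mathcal C$, the data law is fixed and $\mathbb E_\xi g\le2e^{-N}$ pointwise. With probability at least $3/4$, the numerator is therefore at most $8e^{-N}$. Then $D\le(B+1)m+\log8\le D_\star$.

**Part 3.** Let $\tau=36L\delta\le1/2$. By Claim B.3.2 and Markov's inequality, with probability at least $3/4$,

$$
\|w_kP_k-Q_k\|_1\le\tau\quad\text{for all }k.\tag{13}
$$

On this event $|Z_k-1|\le\tau$, so $S_k=w_kP_k/Z_k$ satisfies $\mathrm{TV}(Q_k,S_k)\le\tau$.

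To convert this to KL, note that $\varphi\ge2^{-L}$ and $(\cosh\beta)^{2mJ}\le e^m$. Equations (10) and (11) then give $w_kP_k\ge2^{-L}e^{-2m}U_k$. Claim B.3.1 gives $Q_k\le2e^{3m}U_k$. Hence $\log(Q_k/S_k)\le7L$, and

$$
\varepsilon_k\le\sum_{Q_k>S_k}\Big[(Q_k-S_k)\log\frac{Q_k}{S_k}+S_k\log\frac{Q_k}{S_k}\Big]\le(7L+1)\tau\le\varepsilon.
$$

**Part 4.** Call the denoiser with all $\xi_{\mathbf z}=0$ the *null denoiser*. Like the classifiers, it does not depend on $\mathcal C$.

Fix the algorithm's randomness and run it with the null denoiser and the classifiers of Eq. (11), stopping if it exceeds its budget. Its queries and output are independent of $(\mathcal C,\xi)$. The run on the true instance is identical unless one of these queries has $\xi_{\mathbf z}=1$. This has probability at most

$$
2e^{-N}e^{G_\star-2D_\star}=2e^{-D_\star}\le2e^{-m}.
$$

By Claim B.3.1, the output of the null run lies in $\mathcal T$ with probability at most $2e^{-m/64}$. The true run's success probability therefore has mean at most $4e^{-m/64}$ over instances. With probability at least $3/4$, it is at most $16e^{-m/64}\le e^{-cD_\star}$.

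The three failure probabilities sum to at most $3/4$, so some instance satisfies all four parts. The KL and TV bounds follow by applying data processing to the event $\mathcal T$. □

**Rejecting finished samples.** On this instance, run the base sampler and accept its output with probability $\min\{1,e^{-G_\star}w_L\}$. By part 1, capping $w_L$ at $e^{G_\star}$ does not increase the error in Eq. (13). The accepted sample thus has TV error at most $\tau\le\varepsilon$, and the expected number of trials is at most $2e^{G_\star}$. This proves the matching query bound stated in Section 4.2.
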